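# Intersections of Two Margin Halfspaces Are as Hard to Learn under Nearly Factorizable Distributions as under Arbitrary Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

It has been open since 2004 whether an intersection of two halfspaces with margin $\gamma$ in $\mathbb R^d$ can be learned in time polynomial in $N=\max(d,1/\gamma)$. Diakonikolas, Ma, Ren and Tzamos recently gave such an algorithm for factorizable distributions, under which the component of an example in the span of the two normals is independent of the remaining component.

We show that this assumption cannot be made approximate without solving the whole problem. Call a distribution $\eta$-nearly factorizable if it arises from one factorizable distribution by adding an $\eta$ fraction of mass, and from another by deleting an $\eta$ fraction. For every $\eta=N^{-o(1)}$, an efficient statistical query (SQ) algorithm that only weakly learns under such distributions yields an efficient distribution-free learner. Under subexponential LPN, the same holds for every polynomial-time algorithm that tolerates a small constant fraction of added, correctly labeled points. We also prove an unconditional separation. Convex polygons in an unknown plane are efficiently learnable under factorizable distributions, but have SQ complexity $N^{\tilde\Omega(\log N)}$ under $o(1)$-nearly factorizable ones.

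The proofs encrypt the label with a pseudorandom pad that a linear function can almost always remove. An arbitrary learning problem is placed on the rare examples where decryption fails.

## 1 Introduction

The Perceptron algorithm learns one halfspace with margin $\gamma$ in time $\mathrm{poly}(d,1/\gamma)$. For an intersection of two, Klivans and Servedio obtained time $N^{O(\log N)}$ [KS08] and asked whether polynomial time is possible [KS04]. No polynomial-time algorithm is known, and neither is a superpolynomial SQ lower bound.

Diakonikolas, Ma, Ren and Tzamos [DMRT25] answered the question positively when the relevant and irrelevant components of an example are independent. They assume nothing else about the two components. The natural next step is to allow a little dependence, since moment methods can often be made robust. We show that this step is equivalent to the full problem.

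**Definition 1.1 (Nearly Factorizable Instances).** An *instance of size $N$ with $k$ halfspaces* is a distribution $D$ of pairs $(x,y)\in\mathbb R^d\times\{\pm1\}$, where $d\le N$, together with unknown unit vectors $u_1,\dots,u_k$ and thresholds $t_1,\dots,t_k$. Almost surely:

1. $\|x\|\le1$ and $|u_i\cdot x+t_i|\ge 1/N$ for all $i$;
2. $y=+1$ if and only if $u_i\cdot x+t_i>0$ for all $i$.

Let $V=\mathrm{span}(u_1,\dots,u_k)$ and $W=V^\perp$. The instance is *factorizable* if the projections $x_V$ and $x_W$ are independent. It is *$\eta$-nearly factorizable* if there are factorizable instances $D_{\rm in},D_{\rm out}$ of size $N$, with the same halfspaces, such that as measures
$$(1-\eta)D_{\rm in}\le D\le(1+\eta)D_{\rm out}.$$
It is *$\eta$-contaminated* if the left inequality holds.

An SQ algorithm [Kea98] has *complexity $Q$* if it requests at most $Q$ expectations $\mathbf E_D\phi$, with $\phi$ valued in $[-1,1]$, each to within $1/Q$. An algorithm of complexity or running time $Q$ *weakly learns* if, with probability at least $2/3$, its hypothesis has error at most $1/2-1/Q$. Logarithms are to base 2.

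**Discussion.** For $k=2$, factorizable instances are those of [DMRT25]. (If the normals are parallel, append a zero coordinate and add it to $V$.) Near factorizability is a strong promise. All labels are correct and all examples respect the margin. The distribution is within total variation distance $\eta$ of a factorizable one, and $x_V,x_W$ have mutual information $O(\eta)$.

Reaching error far below $\eta$ under contamination is plainly as hard as distribution-free learning, because the added mass can carry any instance. Our results concern *weak* learning, where the learner may misclassify all of the added mass.

**Our Contribution and Technical Overview.** Our main result is an unconditional reduction.

**Theorem 1.2 (Main Result).** *For all $k\ge2$ and $p\ge1$ there is $\alpha=\Omega\big(1/(kp\log^2(2p))\big)$ with the following property. Suppose that, for all $N$, an SQ algorithm of complexity $N^p$ weakly learns the $N^{-\alpha}$-nearly factorizable instances of size $N$ with $k$ halfspaces. Then all instances of size $N$ with $k$ halfspaces can be learned to error $\epsilon$ with SQ complexity $\mathrm{poly}(N,1/\epsilon)$.*

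*If the given algorithm runs in polynomial time, including the evaluation of its queries and hypothesis, then these instances are PAC learnable in time $\mathrm{poly}(N,1/\epsilon)$.*

The converse is immediate, so for every $\eta=N^{-o(1)}$ the two problems are equivalent. On the other hand, the algorithm of [DMRT25] reaches error $1/4$ from $N^{O(1)}$ examples. If $\eta\le N^{-C}$ for a large constant $C$, these examples all come from $D_{\rm in}$ with high probability, and the algorithm still weakly learns. Thus some polynomially small perturbation is tolerable, while tolerating any $N^{-o(1)}$ perturbation by an efficient SQ algorithm would answer the question of [KS04].

A standard assumption extends the conclusion beyond SQ algorithms.

**Theorem 1.3 (General Algorithms).** *Assume subexponential hardness of learning parity with noise (LPN, Assumption C.1). Fix $k\ge2$ and $\eta\in(0,1)$. If $\eta$-contaminated instances with $k$ halfspaces are weakly learnable in polynomial time, then all instances with $k$ halfspaces are PAC learnable in time $\mathrm{poly}(N,1/\epsilon)$.*

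We do not prove that two noiseless halfspaces are hard. We do obtain unconditional lower bounds for two neighboring problems.

**Theorem 1.4 (SQ Lower Bounds).** *Let $C\le\lambda\le \log N/(2\log\log N)$, where $C$ is a large absolute constant, and let $\eta=N^{-1/\lambda}$. Weak learning requires SQ complexity $N^{\Omega(\lambda/\log^2\lambda)}$ for each of the following:*

*(a) $\eta$-nearly factorizable instances of size $N$ with at most $N$ halfspaces and $\dim V=2$;*

*(b) $\eta$-nearly factorizable instances of size $N$ with one halfspace, after labels are changed with total probability at most $\eta$.*

The bound is superpolynomial for every $\eta=N^{-o(1)}$, and is $N^{\Omega(\log N/(\log\log N)^3)}$ at $\eta=1/\log^2N$. In part (a) the perturbation is essential, as an extension of the method of [DMRT25] shows.

**Proposition 1.5.** *Factorizable instances with $\dim V\le2$ and any number of halfspaces can be learned to error $\epsilon$ by an SQ algorithm in time $\mathrm{poly}(N,1/\epsilon)$.*

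Our construction begins by encrypting a random label. An example contains features of a random string $a$, together with a number $b=F+\mu \bmod M$. Here $\mu\in\{0,1\}$ encodes the label, and $F$ is a secret pseudorandom function of $a$. For almost all $a$, the value $F$ equals a linear function of the features, so a halfspace recovers $\mu$. Varying $a$ moves the example parallel to its boundary, and varying $\mu$ moves it across. After rescaling and adding slight noise, this part of the distribution is close to factorizable.

On the remaining strings, decryption fails. Labeling them by the decrypting halfspace would make the instance easy for Perceptron. We therefore construct a second linear function, the *flag*, which is usually zero but is at least one whenever decryption fails.

Now attach an example $(x,y)$ of an arbitrary instance, and use the halfspaces
$$\text{decryption}+\text{large constant}\cdot\text{flag}\cdot(u_i\cdot x+t_i)>0 .$$
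They label flagged examples by $y$. If $y$ were random, the whole construction would look random. A weak learner must therefore ask some query that distinguishes the true labels of $D$ from random ones, and this query gives a weak hypothesis for $D$.

> **Algorithm 1: Distribution-Free Learning (Sketch)**
>
> 1. Transform unlabeled points of $D$ using a truly random pad. Run the given learner on the result, and record its queries and hypothesis.
> 2. Draw a secret key. Compose a recorded function with the keyed transformation and threshold it.
> 3. Repeat until a weak hypothesis for $D$ is found, and apply boosting.

### 1.1 Related Work

**Learning Intersections of Halfspaces.** Factorizable distributions were introduced in this context by Vempala and Xiao [VX11]. Recent distribution-free algorithms run in time $2^{\tilde O(\sqrt d)}$, either for a constant number of halfspaces [APS26] (see also [Lu26]) or for polyhedra with a margin [PV26]. Tiegel [Tie24] proved an SQ lower bound of $d^{\Omega(k)}$, which is polynomial for fixed $k$. For two halfspaces, superpolynomial lower bounds are known for correlational queries [DMRT25] and for dimension complexity [BJ26]. As [DMRT25] point out, a superpolynomial SQ lower bound needs non-factorizable instances. By Theorem 1.2, if such a bound exists, it holds for nearly factorizable ones.

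**Removing Distributional Assumptions.** Blanc, Lange, Strassle and Tan [BLST25] lift learners from a family of distributions to arbitrary distributions. Their overhead depends on the complexity of writing the target distribution as a mixture from the family. Our reduction changes the feature space and has polynomial overhead for every distribution.

**Sources of Our Techniques.** Interpolating parity on the middle layers of the cube is classical [ABFR94]. It underlies work on probabilistic rank [AW17] and Daniely's hardness result for agnostically learning halfspaces [Dan16]. That result and [DK22] are the closest precedents for Theorem 1.4(b), whose new feature is the promise on the marginal. Braverman [Bra10] paired an approximating polynomial with an error detector. Using decryption as a target concept goes back to [KV94], and the parabola in Theorem 1.4(a) follows the use of quadratic thresholds in [KSh09, Tie24]. We also use the Fourier argument of [BFJ+94] and the hybrid argument of [Yao82], as applied to learning in [Vad17].

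**Organization.** Section 2 introduces the pad. Section 3 gives the transformation. Section 4 proves Theorem 1.2. The remaining proofs are in the appendix.

## 2 Pseudorandom Pads with Linear Decryption

**Definition 2.1 (Linear Pad).** A *linear pad of size $\Delta$* has a modulus $2\le M\le\Delta$ and a public feature map $\Phi$ with at most $\Delta$ coordinates, each valued in $\{\pm1\}$. Each key $s$ specifies a distribution $P_s$ of pairs $(a,F)$ with $F\in\{0,\dots,M-1\}$, and integer-valued functions $r_s$ and $f_s\ge0$, such that:

1. $r_s,f_s,f_s^2$ are linear functions of $\Phi(a)$ whose coefficient vectors have $\ell_1$ norm at most $\Delta$;
2. $F=r_s(a)$ whenever $f_s(a)=0$.

A draw is *flagged* if $f_s(a)\ne0$. It is *bad* if it is flagged or $F\in\{0,M-1\}$, and *good* otherwise. Under the *ideal* distribution $P_*$, the variables $a$ and $F$ are uniform and independent.

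**Lemma 2.2 (Parity Pad).** *Let $L\ge20$ and $6\le\rho\le2^{L/2}$ be integers, and put $n=\rho^2L$. There is a linear pad of size $\Delta=\rho^{13\rho L}$, computable in time $\mathrm{poly}(\Delta)$, with the following properties.*

*(i) For every key $s$,*
$$\sum_v\sqrt{\Pr\big[\text{bad and }(F-r_s(a),f_s(a))=v\big]}\le3\cdot2^{-L/2}.$$

*(ii) For every function $\psi$ valued in $[-1,1]$ and a uniformly random key,*
$$\mathbf E_s\big(\mathbf E_{P_s}\psi-\mathbf E_{P_*}\psi\big)^2\le2^{-n/2}.$$

The proof is in Appendix A. As $\rho$ grows, $2^n$ exceeds any fixed power of $\Delta$. The square roots in (i) will give the upper bound $D\le(1+\eta)D_{\rm out}$.

## 3 Embedding an Arbitrary Instance into a Nearly Factorizable One

Fix a linear pad, an input dimension $d$, and parameters $K\ge1$ and $\delta\in(0,1/5]$. The output dimension will be some $d'\le1+(d+3)\Delta$. Put
$$\sigma=\sqrt{\frac{\delta}{1200d'}},\qquad \Lambda=\frac{3\Delta+K}{\sigma\delta},\qquad R=8\Lambda\Delta .$$
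Write $\bar x=(x,1)$. Given $(x,y)$ with $\|x\|\le1$, the randomized map $T_s$ does the following.

1. Draw $(a,F)\sim P_s$. If the draw is flagged, set $y'=y$. Otherwise let $y'$ be a fresh uniform sign.
2. Set $\mu=(1+y')/2$ and $b=(F+\mu)\bmod M$. Form
$$z=\big(b,\ \Lambda\Phi(a),\ \Lambda\mathbb 1[b=0]\,\Phi(a),\ \Lambda\,\Phi(a)\otimes\bar x\big).$$
3. Draw $g\sim\mathcal N(0,\sigma^2I_{d'})$ conditioned on $\|g\|\le1/10$. Output $\big((z+g)/R,\ y'\big)$.

We write $T_sD$ for the output distribution when $(x,y)\sim D$.

**Random Labels Remain Random.** Let $D_0$ be $D$ with its label replaced by an independent uniform sign. Let $D_*$ be the output distribution when $x$ is drawn as in $D$, the pair $(a,F)$ is drawn from $P_*$, and $y'$ is always fresh.

**Lemma 3.1.** *Under $D_*$ the label is uniform and independent of the point. A single randomized map, not depending on $s$, sends $P_s$ to $T_sD_0$ and $P_*$ to $D_*$. Hence, for the parity pad and every query $\phi$,*
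$$\mathbf E_s\big(\mathbf E_{T_sD_0}\phi-\mathbf E_{D_*}\phi\big)^2\le2^{-n/2}.$$

*Proof.* Under $P_*$, the number $b$ is uniform and independent of $(a,x,y')$. This gives the first claim. On input $D_0$, the sign $y'$ is uniform and independent of $(a,F,x)$, whether or not the draw is flagged. The required map therefore draws $x$ and a fresh $y'$, and performs steps 2 and 3. For the last claim, apply Lemma 2.2(ii) to the conditional expectation of $\phi$ given $(a,F)$. ∎

**The Output Is Nearly Factorizable.** Put $\chi=1-\frac{M}{M-1}\mathbb 1[b=0]$, so that $|\chi|\le1$. We always have $b-\chi F=\mu$. This is clear for $b\ne0$, while $b=0$ forces $(F,\mu)=(0,0)$ or $(M-1,1)$. Define
$$\mathrm{dec}:=b-\tfrac12-\chi\, r_s(a)=\tfrac{y'}2+\chi\,(F-r_s(a)). \tag{1}$$
Then $\mathrm{dec}=y'/2$ on unflagged draws, and $|\mathrm{dec}|\le2\Delta$ always.

**Lemma 3.2 (Embedding Lemma).** *Fix a key and an input distribution $D$. For $i\in[k]$, let*
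$$\ell_i=\mathrm{dec}+c_i\cdot(\Phi(a)\otimes\bar x)+\theta_i,\qquad\|c_i\|\le K .$$
*Suppose that the middle term vanishes on unflagged draws, and that $|\ell_i|\ge1/2$ almost surely. Let $D'$ be $T_sD$ relabeled so that the label is $+1$ exactly when all $\ell_i>0$.*

*Then $D'$ is an instance of size $(d\Delta K/\delta)^{O(1)}$ with $k$ halfspaces, and $\dim V=1+\dim\mathrm{span}\{c_i-c_1\}$. Moreover:*

*(a) If $\Pr[\text{bad}]\le\delta$, then $D'$ is $3\delta$-contaminated.*

*(b) If $\ell=(\ell_1,\dots,\ell_k)$ takes finitely many values and $\sum_v\sqrt{\Pr[\text{bad},\ \ell=v]}\le\delta$, then $D'$ is $5\delta$-nearly factorizable.*

The proof is in Appendix B. We will verify the hypothesis of (b) as follows.

**Lemma 3.3.** *Use the parity pad. Suppose $\ell$ is determined by $\mathrm{dec}$, $f_s(a)$, and a function of $x$ taking at most $J$ values. Then the sum in Lemma 3.2(b) is at most $6\sqrt{J/2^L}$.*

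*Proof.* Split each event in Lemma 2.2(i) according to $y'$, $\mathbb 1[b=0]$ and the function of $x$. There are at most $4J$ parts, and by (1), $\ell$ is constant on each. By Cauchy–Schwarz, splitting multiplies the sum of square roots by at most $\sqrt{4J}$. Merging parts with the same value of $\ell$ cannot increase it. ∎

## 4 From Weak Learning to Distribution-Free Learning

We use boosting in the following form.

**Fact 4.1** ([Sch90]; [AD98] for SQ). *Suppose all instances of size $N$ with $k$ halfspaces can be weakly learned in time, or SQ complexity, $\mathrm{poly}(N)$. Then they can be learned to error $\epsilon$ in time, respectively SQ complexity, $\mathrm{poly}(N,1/\epsilon)$.*

Boosting applies because this class of instances is closed under reweighting.

*Proof of Theorem 1.2.* Let $\mathcal A$ be the given algorithm and $D$ any instance of size $N$. We may assume that $N$ is large and that $|t_i|\le2$.

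**Rounding.** Round the coordinates of each example toward zero to multiples of $1/(8N^2)$. In the analysis, round $u_i$ and $t_i$ in the same way. Each $u_i\cdot x+t_i$ changes by at most $3/(8N)$. It therefore keeps its sign and has magnitude at least $1/(2N)$. It is now a multiple of $1/(64N^4)$ in $[-3,3]$, so the vector $(u_i\cdot x+t_i)_i$ takes at most $J=(385N^4)^k$ values.

**Embedding.** Use the parity pad with
$$\delta=\frac1{5N},\qquad L=\Big\lceil\log\frac{36J}{\delta^2}\Big\rceil=\Theta(k\log N),\qquad K=18N\Delta^2,$$
and a constant $\rho$ chosen below. Let
$$\ell_i=\mathrm{dec}+6N\Delta\, f_s(a)\,(u_i\cdot x+t_i). \tag{2}$$
On unflagged draws, every $\ell_i$ equals $y'/2$. On flagged draws the second term has magnitude at least $3\Delta$, so $\ell_i$ has the sign of $u_i\cdot x+t_i$ and magnitude at least $\Delta$. In both cases, $y'=+1$ exactly when all $\ell_i>0$.

By Lemmas 3.2 and 3.3, for every key, $T_sD$ is a $(1/N)$-nearly factorizable instance with $k$ halfspaces. Since $N\le2^L\le\Delta$, it has size $N'=\Delta^{C_1}$ for an absolute constant $C_1$.

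Put $Q=N'^p$, so that $\log Q=13C_1p\rho L\log\rho$. Since $n=\rho^2L$, some $\rho=O(p\log(2p))$ ensures
$$192\,Q^3\le2^{n/2}. \tag{3}$$
Also $\log N/\log N'=\Omega(1/(k\rho\log\rho))$. Thus $1/N\le N'^{-\alpha}$ for an $\alpha$ of the stated order, and $\mathcal A$ weakly learns $T_sD$ with complexity $Q$.

**Finding a Correlated Query.** Run $\mathcal A$ on $D_*$, answering each query to within $1/(2Q)$. Each answer costs one query to $D$. If $\mathcal A$ exceeds its resource bounds, stop it and take the hypothesis $h\equiv1$. Let $\phi_1,\dots,\phi_Q$ be its queries, and put $\phi_0(x',y')=y'h(x')$. By Lemma 3.1, $\mathbf E_{D_*}\phi_0=0$.

Fix a key $s$. Consider the oracle for $T_sD$ that gives these same answers for as long as they are valid, and exact answers afterwards. The algorithm succeeds against this oracle with probability at least $2/3$. Hence, with that probability, either some answer in our run is off by more than $1/Q$ for $T_sD$, or $\mathbf E_{T_sD}\phi_0\ge2/Q$. In both cases,
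$$|\mathbf E_{T_sD}\phi_i-\mathbf E_{D_*}\phi_i|>\frac1{2Q}\quad\text{for some }i\in\{0,\dots,Q\}.$$

Now draw $s$ after the run. By Lemma 3.1, Markov's inequality and (3), except with probability $16(Q+1)Q^22^{-n/2}\le1/6$ we have
$$|\mathbf E_{T_sD_0}\phi_i-\mathbf E_{D_*}\phi_i|\le\frac1{4Q}\quad\text{for all }i.$$
So, with probability at least $1/2$, some $i$ satisfies
$$|\mathbf E_{T_sD}\phi_i-\mathbf E_{T_sD_0}\phi_i|\ge\frac1{4Q}. \tag{4}$$

**The Weak Hypothesis.** Let $\omega$ denote the coins of $T_s$, and put
$$q_{i,\omega}(x)=\tfrac12\big(\phi_i(T_s(x,+1;\omega))-\phi_i(T_s(x,-1;\omega))\big)\in[-1,1].$$
The difference in (4) equals $\mathbf E_\omega\mathbf E_D[y\,q_{i,\omega}(x)]$. Choose $i$, $\omega$, a sign, and a uniform $\tau\in[-1,1]$ at random, and form the hypothesis $\pm\,\mathrm{sign}(q_{i,\omega}(x)-\tau)$.

For the right $i$ and sign, its expected correlation with $y$ is at least $1/(4Q)$. Its correlation is therefore at least $1/(8Q)$ with probability at least $1/(8Q)$. A whole trial succeeds with probability $\Omega(Q^{-2})$, and one query estimates the correlation. Repeating $O(Q^2)$ times gives a weak learner for $D$, and Fact 4.1 completes the SQ statement.

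If $\mathcal A$ runs in polynomial time, answer its queries by sampling from $D_*$, and estimate correlations by sampling from $D$. Every step then takes polynomial time. ∎

## 5 Conclusion

Factorizability is an exact condition in a strong sense. Making the algorithm of [DMRT25] robust to an $N^{-o(1)}$ perturbation by SQ methods, even for weak learning, is the same problem as removing the assumption. Two questions remain. Our instances have $D_{\rm in}\ne D_{\rm out}$, and we do not know what happens when the density is pointwise within a factor $1\pm\eta$ of a single factorizable one. We also do not know whether Theorem 1.3 holds under the two-sided promise.

## References

- [ABFR94] J. Aspnes, R. Beigel, M. Furst, S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 1994.
- [AD98] J. Aslam, S. Decatur. General bounds on statistical query learning and PAC learning with noise via hypothesis boosting. *Inf. Comput.*, 1998.
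- [APS26] J. Alman, S. Patel, R. Servedio. Learning functions of halfspaces. STOC 2026.
- [AW17] J. Alman, R. Williams. Probabilistic rank and matrix rigidity. STOC 2017.
- [BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC 1994.
- [BFKV98] A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.
- [BJ26] M. Bun, M. Juvekar. UPP$^{\rm cc}$ is not closed under intersection. arXiv:2610.37634.
- [BKW03] A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *JACM*, 2003.
- [BLST25] G. Blanc, J. Lange, C. Strassle, L.-Y. Tan. A distributional-lifting theorem for PAC learning. arXiv:2506.16651.
- [Bra10] M. Braverman. Polylogarithmic independence fools AC$^0$ circuits. *JACM*, 2010.
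- [Dan16] A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC 2016.
- [DK22] I. Diakonikolas, D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. COLT 2022.
- [DMRT25] I. Diakonikolas, M. Ma, L. Ren, C. Tzamos. Learning intersections of two margin halfspaces under factorizable distributions. COLT 2025.
- [Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
- [KS04] A. Klivans, R. Servedio. Perceptron-like performance for intersections of halfspaces. COLT 2004.
- [KS08] A. Klivans, R. Servedio. Learning intersections of halfspaces with a margin. *JCSS*, 2008.
- [KSh09] A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *JCSS*, 2009.
- [KV94] M. Kearns, L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *JACM*, 1994.
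- [Lu26] S. Lu. Learning intersections of two halfspaces. arXiv:2612.19653.
- [PV26] S. Patel, S. Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614.
- [Sch90] R. Schapire. The strength of weak learnability. *Machine Learning*, 1990.
- [Tie24] S. Tiegel. Improved hardness results for learning intersections of halfspaces. COLT 2024.
- [Vad17] S. Vadhan. On learning vs. refutation. COLT 2017.
- [VX11] S. Vempala, Y. Xiao. Structure from local optima: learning subspace juntas via higher order PCA. arXiv:1108.3329.
- [Yao82] A. Yao. Theory and applications of trapdoor functions. FOCS 1982.

# Appendix

**Structure of Appendix.** Appendices A and B prove Lemmas 2.2 and 3.2. Appendices C, D and E prove Theorem 1.3, Theorem 1.4 and Proposition 1.5.

## A Omitted Proofs from Section 2

For a window $I=\{j_0,\dots,j_0+m-1\}$ of integers, define
$$\mathrm{par}(S)=\frac12\Big(1-(-1)^{j_0}\sum_{i<m}(-2)^i\binom{S-j_0}{i}\Big),\qquad \mathrm{out}(S)=\binom{S-j_0}{m}^2 .$$
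Both polynomials are integer-valued on the integers. By the binomial theorem, $\mathrm{par}(S)=S\bmod2$ on $I$. The polynomial $\mathrm{out}$ is nonnegative and vanishes exactly on $I$.

*Proof of Lemma 2.2.* The keys are the nonzero $s\in\{0,1\}^n$. Put $M=2^L$, $m=3\rho L$ and $j_0=\lceil|s|/2\rceil-\rho L$. Draw $a=(a_0,\dots,a_{L-1})$ with each $a_j$ uniform in $\{0,1\}^n$. Let $S_j=s\cdot a_j$, computed over the integers, and set
$$F=\sum_j2^j(S_j\bmod 2),\qquad r_s=\sum_j2^j\,\mathrm{par}(S_j),\qquad f_s=\sum_j\mathrm{out}(S_j).$$
Then $f_s=0$ implies $F=r_s$.

**Size.** Let $\|\cdot\|_1$ be the Fourier $\ell_1$ norm, which is submultiplicative. For $t\in I$ we have $\|S_j-t\|_1\le2\rho L+n/2\le n$. So, for $i\le m$,
$$\Big\|\binom{S_j-j_0}{i}\Big\|_1\le\frac{n^i}{i!}\le\Big(\frac{en}{m}\Big)^m\le\rho^m .$$
Hence $\|r_s\|_1\le2^L(2\rho)^m$, $\|f_s\|_1\le L\rho^{2m}$ and $\|f_s^2\|_1\le L^2\rho^{4m}$.

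Since $2m\le n$, at most $L(en/2m)^{2m}\le L\rho^{2m}$ characters have degree at most $2m$ and depend on a single $a_j$. Let $\Phi$ list their pairwise products. There are at most $L^2\rho^{4m}$ of these. All of these bounds are at most $\rho^{13\rho L}$.

**Property (i).** The window contains every integer within $\rho L$ of $|s|/2$. Hoeffding's inequality gives $\Pr[S_j\notin I]\le2e^{-2L}$. By Cauchy–Schwarz,
$$\zeta:=\sum_{t\notin I}\sqrt{\Pr[S_j=t]}\le\sqrt{2(n+1)}\,e^{-L}\le2\rho\sqrt L\,e^{-L}.$$
For $L\ge20$ we have $4L^{3/2}\le(e/2)^L$. Together with $\rho\le2^{L/2}$, this gives $2L\zeta\le2^{-L/2}$.

Call the list of pairs $(j,S_j)$ with $S_j\notin I$ the *pattern* of a draw. The pattern determines $(F-r_s,f_s)$, so it suffices to sum over patterns. By independence, nonempty patterns contribute at most $(1+\zeta)^L-1\le2L\zeta$. Since $F$ is uniform, the empty pattern contributes at most $\sqrt{2/M}$. The total is at most $3\cdot2^{-L/2}$.

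**Property (ii).** Identify $F$ with its $L$ bits. Then $P_s$ is uniform on a subspace of $\mathbb F_2^{nL+L}$, whose annihilator is
$$\{(\beta_0s,\dots,\beta_{L-1}s,\beta):\beta\in\mathbb F_2^L\}.$$
The difference $\mathbf E_{P_s}\psi-\mathbf E_{P_*}\psi$ is the sum of $\hat\psi$ over the $2^L-1$ nonzero elements of this annihilator. These sets are disjoint for distinct keys. By Cauchy–Schwarz and Parseval, the mean square is at most $(2^L-1)/(2^n-1)\le2^{-n/2}$. ∎

## B Omitted Proofs from Section 3

*Proof of Lemma 3.2.*

**The halfspaces.** Let $\mathbf r$ be the coefficient vector of $r_s$, and put
$$w_i=\Big(1,\ -\frac{\mathbf r}{\Lambda},\ \frac{M\,\mathbf r}{(M-1)\Lambda},\ \frac{c_i}{\Lambda}\Big).$$
Then $w_i\cdot z+\theta_i-\frac12=\ell_i$. The space $V=\mathrm{span}\{w_i\}$ has the stated dimension. Moreover,
$$\|w_i-e_1\|\le(3\Delta+K)/\Lambda=\sigma\delta\le1. \tag{5}$$

Consider any point whose $V$-component is within $1/10$ of that of a possible $z$, and whose $W$-component is within $1/10$ of that of another possible $z$. By (5), each affine function $w_i\cdot(\,\cdot\,)+\theta_i-\frac12$ has magnitude at least $3/10$ there, with the same sign as at the first $z$. Since
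$$\|z\|+\tfrac1{10}\le M+2\Lambda\sqrt\Delta+\tfrac1{10}\le R/2,$$
the point has norm at most $R$. After division by $R$, all such points lie in the unit ball and have margin at least $0.15/R$.

This proves that $D'$ is an instance of the stated size. The product measures constructed below also live on such points. It therefore suffices to bound the law $P$ of $z+g$ above and below by product measures on $V\times W$.

**The noise.** For $U\in\{V,W\}$, let $G_U^r$ be $\mathcal N(0,\sigma^2I_U)$ restricted to the ball of radius $r$, without renormalization. By Markov's inequality, a draw from $\mathcal N(0,\sigma^2I_{d'})$ has norm above $1/20$ with probability at most $400\sigma^2d'=\delta/3$. Hence $G_U^r$ has mass at least $1-\delta/3$ for $r\ge1/20$, and
$$G_V^{1/20}\times G_W^{1/20}\ \le\ \mathrm{law}(g)\ \le\ \frac{G_V^{1/10}\times G_W^{1/10}}{1-\delta/3}. \tag{6}$$

By (5), $\|(e_1)_W\|\le\sigma\delta$. Translation by $(e_1)_W$ therefore changes $\mathcal N(0,\sigma^2I_W)$ by at most $\delta$ in total variation. Let $H_-$ be the minimum of $G_W^{1/20}$ and its translate. Let $H_+$ be the maximum of $G_W^{1/10}$ and its translate. Then $H_-$ has mass at least $1-5\delta/3$, and $H_+$ has mass at most $1+\delta$.

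**Good draws.** On a good draw, $b=F+\mu\neq0$. So $z=z_0+\mu e_1$, where
$$z_0=\big(F,\ \Lambda\Phi(a),\ 0,\ \Lambda\Phi(a)\otimes\bar x\big).$$
We have $w_i\cdot z_0=F-r_s(a)=0$ for all $i$, so $z_0\in W$. Conditioned on a good draw, the variables $z_0,\mu,g$ are independent. Let $A$ and $B$ be the conditional laws of $\mu(e_1)_V$ and $z_0$. Applying (6) for each value of $\mu$, the conditional law $P_{\rm good}$ of $z+g$ satisfies
$$(A*G_V^{1/20})\times(B*H_-)\ \le\ P_{\rm good}\ \le\ \frac{A_+\times B_+}{1-\delta/3}, \tag{7}$$
where $A_+=A*G_V^{1/10}$ and $B_+=B*H_+$.

**Part (a).** We have $P\ge(1-\delta)P_{\rm good}$. By (7), $P$ dominates a product measure of mass at least
$$(1-\delta)(1-\delta/3)(1-5\delta/3)\ge1-3\delta .$$
Normalizing this measure gives $D_{\rm in}$.

**Part (b).** Put $p_v=\Pr[\text{bad},\ \ell=v]$. Then $\sum_vp_v\le\delta$, so (a) applies. The value of $\ell$ determines $z_V$. By (6), the law of $z+g$ conditioned on $\{\text{bad},\ell=v\}$ is thus at most $(A_v\times B_v)/(1-\delta/3)$, for measures $A_v,B_v$ of mass at most 1. Consequently
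$$P\le\frac{1}{1-\delta/3}\Big(A_++\sum_v\sqrt{p_v}\,A_v\Big)\times\Big(B_++\sum_v\sqrt{p_v}\,B_v\Big),$$
because the diagonal terms of the product already dominate $P$. The right side has mass at most
$$\frac{(1+\delta)(1+2\delta)}{1-\delta/3}\le1+5\delta .$$
Normalizing it gives $D_{\rm out}$. ∎

## C Proof of Theorem 1.3

Gaussian elimination breaks the parity pad, so against general algorithms we use a noisy version.

**Assumption C.1 (Subexponential LPN).** There are constants $\nu,c\in(0,1/2)$ for which the following holds for all large $n$. Let $s\in\{0,1\}^n$ be uniform. No circuit of size $2^{n^{1/2+c}}$ distinguishes, with advantage $1/10$, independent samples $(a,\ s\cdot a+e\bmod2)$ from uniform strings. Here $a$ is uniform and $e\sim\mathrm{Bernoulli}(\nu)$.

The best known attacks take time $2^{O(n/\log n)}$ [BKW03].

**One bit of the pad.** Put $n=\lceil(\log N)^{2-c}\rceil$. Then $2^{n^{1/2+c}}$ and $e^n$ are both $N^{\omega(1)}$. Choose an odd $h=\Theta(\log n)$ with $(\nu/(1-\nu))^h\le n^{-2}$, and put $G=\lceil n(1-\nu)^{-h}\rceil=\mathrm{poly}(n)$.

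To hide a uniform bit $\beta$, publish $G$ groups of $h$ pairs
$$(a_{ij},b_{ij}),\qquad b_{ij}=s\cdot a_{ij}+e_{ij}+\beta\bmod 2 .$$
Let $S_{ij}=b_{ij}+s\cdot a_{ij}$ over the integers, so that $S_{ij}\equiv\beta+e_{ij}\pmod 2$. Use the polynomials of Appendix A, with the window of integers within $\sqrt n\log n$ of $|s|/2$. Define
$$\hat\beta=\mathrm{Maj}\big(\mathrm{par}(S_{11}),\dots,\mathrm{par}(S_{1h})\big),\qquad f=\sum_{i,j}\mathrm{out}(S_{ij})+\sum_{i}\prod_{j}\big(\mathrm{par}(S_{ij})-\hat\beta\big)^2 .$$
Here $\mathrm{Maj}$ is the multilinear polynomial for majority on $\{0,1\}^h$, which has integer coefficients. So $\hat\beta$ and $f\ge0$ are integer-valued.

If $f\ne0$, then some $S_{ij}$ leaves the window, or most of the first group is noisy, or some group is entirely noisy. The first two events have probability $o(1)$ by Hoeffding's inequality. The third has probability at most $G\nu^h\le2/n$.

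If $f=0$ and $\hat\beta\ne\beta$, then no group is free of noise. This has probability at most $(1-(1-\nu)^h)^G\le e^{-n}$.

**The pad.** Put $\delta=\eta/5$ and $L=\lceil\log(4/\delta)\rceil$. Hide $L$ independent bits $\beta_0,\dots,\beta_{L-1}$ with the same key. Let $r_s=\sum_j2^j\hat\beta_j$, and let $f_s$ be the sum of the $L$ flags. Set $F=r_s$ if $f_s=0$, and $F=\sum_j2^j\beta_j$ otherwise.

Then $F=\sum_j2^j\beta_j$ except with probability $Le^{-n}$, and $\Pr[\text{bad}]\le2^{1-L}+o(1)\le\delta$. The functions $r_s,f_s,f_s^2$ have degree $\sqrt n\,\mathrm{polylog}\,n$ in $\mathrm{poly}(n)$ public bits, and Fourier $\ell_1$ norm $2^{\sqrt n\,\mathrm{polylog}\,n}$. Let $\Phi$ list all characters up to this degree. Since $\sqrt n\,\mathrm{polylog}\,n=o(\log N)$, we obtain a linear pad of size $\Delta\le N$.

**Distinguishing true labels from random labels.** Round the examples as in Section 4, and use the functions (2) with $K=18N\Delta^2$. By Lemma 3.2(a), $T_sD$ is an $\eta$-contaminated instance of size $\mathrm{poly}(N)$. Let $Q=\mathrm{poly}(N)$ bound the running time and inverse advantage of the given learner at this size.

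Consider the following test on $m=Q+O(Q^2)$ labeled examples. Draw a key and apply $T_s$ to every example. Run the learner on the first $Q$ results, enforcing its time bound. Accept if its hypothesis has empirical error at most $1/2-1/(2Q)$ on the rest. On examples from $D$, the test accepts with probability at least $0.6$.

Now fix the points and give them independent uniform labels. As in Lemma 3.1, the transformed examples can be generated from pad draws without the key. Up to negligible statistical error, pad draws can in turn be generated from LPN samples. If those samples are replaced by uniform strings, the pad becomes ideal, the transformed labels are independent of the points, and the test accepts with probability at most $0.05$.

This experiment is a circuit of size $\mathrm{poly}(N)$ in the LPN samples. (The learner reads polynomially many bits, and these bits of the Gaussian noise can be sampled with negligible error.) By Assumption C.1, the real test accepts random labels with probability at most $0.2$.

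**Prediction.** Let $p_i$ be the acceptance probability when the first $i$ labels are true and the others are random. Then $p_m-p_0\ge0.4$.

To classify $x$, choose $i\in[m]$ uniformly and place $x$ in position $i$ with a random label $\hat y$. Fill the other positions with points from $D$, using true labels before position $i$ and random labels after it. Output $\hat y$ if the test accepts, and $-\hat y$ otherwise.

Given $i$, this prediction is correct with probability $1/2+p_i-p_{i-1}$. Fixing all random choices other than $x$ thus gives a polynomial-time hypothesis with expected advantage at least $0.4/m$. Drawing $O(m)$ such hypotheses and validating them gives a weak learner for every $D$. Fact 4.1 finishes the proof. ∎

## D SQ Lower Bounds under Nearly Factorizable Distributions

*Proof of Theorem 1.4.* Use the parity pad with
$$\delta=\eta/5,\qquad L=\lceil4\log(30/\eta)\rceil=\Theta(\log N/\lambda),\qquad\rho=\lfloor c_0\lambda/\log\lambda\rfloor,$$
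where $c_0$ is a small absolute constant. The range of $\lambda$ gives $\rho\ge6$ and $2^{L/2}\ge\log^4N\ge n+1\ge\rho$. We also have
$$\Delta=N^{O(c_0)},\qquad 2^n=N^{\Omega(\lambda/\log^2\lambda)}.$$
For $J\le n+1$, the bound of Lemma 3.3 is at most $6\cdot2^{-L/4}\le\delta$.

In both constructions below, $d$, $K$, $1/\delta$ and the number of halfspaces are $\Delta^{O(1)}$. For small enough $c_0$, Lemma 3.2 therefore yields $\eta$-nearly factorizable instances of size $N$ with at most $N$ halfspaces.

**Construction for (a).** Let $\xi$ be uniform in $\{\pm1\}^n$, and put $x=(\xi,1)^{\otimes2}/(n+1)$, a unit vector. For $U\subseteq[n]$, let $S=\sum_{i\in U}(1-\xi_i)/2$ and $y=(-1)^S$. Call this distribution $D_U$.

Put $B=n\Delta+1$ and $X=f_s(a)(B+S)$. Both $X$ and $X^2$ are linear in $\Phi(a)\otimes\bar x$, and both vanish on unflagged draws. On flagged draws, $X$ determines $S$: since $f_sS<B$, we have $f_s=\lfloor X/B\rfloor$. Let
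$$\mathcal O=\{f(B+t):1\le f\le\Delta,\ 0\le t\le n,\ t\text{ odd}\}.$$
A flagged draw has $y=-1$ exactly when $X\in\mathcal O$. Define
$$\ell_0=\mathrm{dec}+6\Delta X^2,\qquad \ell_j=\mathrm{dec}+6\Delta\big((X-j)^2-\tfrac12\big)\quad(j\in\mathcal O).$$

On unflagged draws, $\ell_0=y'/2$ and every other $\ell_j$ is at least $\Delta$. On flagged draws, $\ell_0\ge\Delta$. For $j\in\mathcal O$, we then have $\ell_j\le-\Delta$ if $X=j$, and $\ell_j\ge\Delta$ otherwise. So $y'=+1$ exactly when all these functions are positive.

The vectors $c_j$ represent $6\Delta(X^2-2jX)$ and lie on a line, so $\dim V=2$. Lemma 3.3 applies with $J=n+1$. Thus $T_sD_U$ is an instance as in (a).

Fix a query $\phi$ and a key $s$, and let $\psi(\xi,y)=\mathbf E\,\phi(T_s(x,y))$. The difference $\mathbf E_{T_sD_U}\phi-\mathbf E_{T_sD_0}\phi$ is the Fourier coefficient of $\psi$ at $y\prod_{i\in U}\xi_i$. By Parseval, its mean square over $U$ is at most $2^{-n}$. Combining this with Lemma 3.1 gives
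$$\mathbf E_{s,U}\big(\mathbf E_{T_sD_U}\phi-\mathbf E_{D_*}\phi\big)^2\le4\cdot2^{-n/2}. \tag{8}$$

**Construction for (b).** Let $D_0$ be the point $0\in\mathbb R$ with a uniform label, and put $\ell_1=\mathrm{dec}+3\Delta f_s(a)$. Lemma 3.3 applies with $J=1$. The distribution $T_sD_0$ differs from the resulting instance $D'$ only in the labels of flagged draws, which have probability at most $\eta$. By Lemma 3.1, the analogue of (8) holds for $T_sD_0$.

**The lower bound.** Run an algorithm of complexity $Q$ with exact answers from $D_*$, and then draw a random member of the hard family. Apply (8) to the $Q$ queries and to $y'h(x')$, where $h$ is the hypothesis. Except with probability $4(Q+1)Q^22^{-n/2}$, every answer is valid and $h$ has correlation at most $1/Q$ with the label, so the algorithm fails. Weak learning therefore requires $Q=\Omega(2^{n/6})$. ∎

## E Learning Polygons under Factorizable Distributions

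We follow the plan of [DMRT25], using five cumulants in place of three moments. Put $\gamma=1/N$. Appending a zero coordinate if necessary, assume $\dim V=2$. We may also assume that both labels have probability at least $\epsilon/2$, since otherwise a constant hypothesis suffices. Let $\kappa_j^\pm$ be the $j$th cumulant tensor of $x_V$ given $y=\pm1$.

**Lemma E.1.** *One of $\kappa_1^+-\kappa_1^-$, $\kappa_2^+-\kappa_2^-$, $\kappa_3^+$, $\kappa_4^+$, $\kappa_5^+$ has Frobenius norm at least $\tau=c\gamma^5$, where $c>0$ is an absolute constant.*

*Proof.* Suppose not. Add to each coordinate of $x_V$ an independent variable equal to $0$ with probability $2/3$ and to $\pm\gamma/\sqrt3$ with probability $1/6$ each. This noise has norm below $\gamma$, so it changes no label. Its covariance is $\gamma^2I/9$, and its cumulants of orders 3, 4 and 5 vanish.

Apply the affine map that gives the positive class mean zero and identity covariance. Its linear part has norm at most $3/\gamma$. Call the resulting classes $Y^\pm$. The cumulants of $Y^+$ of orders 3 to 5 are $O(c)$, and $\mathbf E\|Y^-\|^2\le2+O(c)$.

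Some negative point therefore has norm below $3/2$. It violates a constraint $e\cdot Y+t>0$ with $\|e\|=1$, so $t<3/2$. Hence $Z=e\cdot Y^+>-3/2$ almost surely. But then
$$0\le\mathbf E\big[(Z+\tfrac32)Z^2(Z-2)^2\big]=\mathbf E\big[Z^5-\tfrac52Z^4-2Z^3+6Z^2\big]=-\tfrac32+O(c),$$
which is false for small $c$. ∎

*Proof of Proposition 1.5.*

**Finding a direction.** By independence, each class-conditional cumulant of $x$ is the sum of a tensor on $V$ and a label-independent tensor on $W$. Draw $g\sim\mathcal N(0,I)$ and form five symmetric matrices:

- the outer square of the difference of the class means;
- the difference of the class covariances;
- for $j=3,4,5$, the $j$th cumulant of the positive class, contracted with $j-2$ copies of $g$.

Each is block diagonal with respect to $V\oplus W$. We claim that, with constant probability, one of them has a $V$-block eigenvalue $\theta$ at distance at least $\xi=c'\tau^2/d$ from the spectrum of its $W$-block, for a small constant $c'$.

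In the first two cases of Lemma E.1 this is immediate, because the $W$-block is zero. Otherwise $\|\kappa_j^+\|_F\ge\tau$ for some $j\in\{3,4,5\}$. Write $g_V=r\omega$ with $\|\omega\|=1$. By equivalence of norms in fixed dimension and Lipschitz continuity, $|\kappa_j^+(\omega,\dots,\omega)|=\Omega(\tau)$ on an arc of constant length.

For $\omega$ in this arc, the $V$-block has an eigenvalue $r^{j-2}\theta_0(\omega)$ with $|\theta_0|=\Omega(\tau)$. Condition on $\omega$ and $g_W$, which fixes the $W$-block. The event $r\in[1,2]$ has constant probability, and on it this eigenvalue has density $O(1/\tau)$. It comes within $\xi$ of the spectrum of the $W$-block with probability $O(d\xi/\tau)$. This proves the claim.

Let $\Gamma$ be the matrix in the claim. Estimate it to operator norm $\xi\gamma/20$. By Weyl's inequality, the estimate has a unit eigenvector $w$ with $\|(\Gamma-\theta I)w\|\le\xi\gamma/10$. Projecting onto $W$ gives $\|w_W\|\le\gamma/10$.

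**Learning on bands.** Let $\bar w=w_V/\|w_V\|$, and let $e\in V$ be a unit vector orthogonal to it. We have $\|\bar w-w\|\le\gamma/5$. On a band $w\cdot x\in[t,t+\gamma/10)$, each $u_i\cdot x+t_i$ is therefore within $0.3\gamma$ of
$$(u_i\cdot e)(e\cdot x)+(u_i\cdot\bar w)\,t+t_i .$$
On this band, the label is positive exactly when $e\cdot x$ lies in some interval. The finite endpoints of the interval are at distance at least $0.7\gamma$ from the possible values of $e\cdot x$.

Truncate the interval to $(l,r)\subseteq(-2,2)$. The label is then either constant on the band, or the sign of $(e\cdot x-l)(r-e\cdot x)$, which has magnitude $\Omega(\gamma^2)$. So the target is a single halfspace, with margin $\mathrm{poly}(\gamma)$, in the features $\mathbb 1[x\in\text{band}]\,(x,1)^{\otimes2}$.

Halfspaces can be learned from statistical queries in time polynomial in the dimension, the inverse margin and $1/\epsilon$ [BFKV98]. Run this learner for every candidate eigenvector, repeat for a constant number of choices of $g$, and return the hypothesis with the smallest estimated error. ∎
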